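\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsmath, fullpage}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{Affine interpolation in monoids: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the interpolation theorem for convex functions on monoids. The statement given by Borwein and Giladi for semidivisible monoids needs a correction, since it fails in the dyadic plane. Our proof covers every pair of functions on such a monoid for which the conclusion is true.
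\end{abstract}

\maketitle

\section{Introduction}

A basic principle of convex analysis places an affine function between a concave function and any convex function above it. The principle makes sense in a commutative monoid, where $x$ is regarded as an average of $x_1,\dots,x_n$ if
\begin{align}\label{average}
nx=x_1+\dots+x_n.
\end{align}
Borwein and Giladi~\cite{BG18} developed convex analysis on this basis. Their interpolation theorem \cite[Theorem 4.2]{BG18} makes the following assertion.\footnote{Statements and numbering refer to the arXiv version. There the hypothesis $g\le f$ is left out of the statement, but appears in the introduction and in the proof.} \emph{If $X$ is a semidivisible monoid, $f,-g:X\to[-\infty,\infty]$ are convex and $g\le f$, then $g\le a\le f$ for some generalised affine function $a$.}

This assertion is false as it stands (Example~\ref{ex dyadic}), so we cannot prove it verbatim. We prove all of its true instances. The order $g\le f$ has to be replaced by a comparison of finite sums, written $g\preceq f$. This condition is sufficient for interpolation in every monoid, and necessary in every semidivisible one. The original hypotheses imply it whenever $X$ is divisible, or $f$ and $g$ are finite at one common point.

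The proof takes a maximal submonoid of $X\times\R\times\Z_+$ avoiding a given set. A one-line identity shows that its complement is closed under addition, and the boundary between the two is the graph of $a$. By comparison, the argument in~\cite{BG18} establishes a dichotomy, builds a new function in each case, verifies the concavity or convexity of these functions, and then maximises over pairs of functions. None of those steps is needed here, and the only result we quote is Zorn's lemma.

Interpolation by additive functions goes back to~\cite{MO53, Kau66}. Conditions on finite sums are familiar in that subject; see~\cite{NPW99} for necessary and sufficient conditions in the framework of Rod\'e~\cite{Rod78}, where the averaging operations are defined everywhere. The work closest to ours concerns sets. P\'ales~\cite{Pal89} proved that disjoint subsemigroups of a commutative semigroup extend to complementary subsemigroups. Jarczyk and P\'ales \cite[Theorem 17]{JP15} deduced a Stone-type theorem for convex sets by adjoining a coordinate which counts summands. We borrow that device, and $g\preceq f$ is the analogue for functions of their $\N$-disjointness. We prove the case of P\'ales's theorem that we need by a one-sided maximality argument, modelled on Krull's construction of prime ideals.

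Section~\ref{sec basics} fixes the terminology and Section~\ref{sec example} gives the counterexample. In Section~\ref{sec interpolation} we prove the theorem, show that its hypothesis is sharp, and revisit the three corollaries drawn from it in~\cite{BG18}.

\section{Basic notions}\label{sec basics}

We write $\N=\{1,2,\dots\}$ and $\Z_+=\N\cup\{0\}$. All monoids and groups are commutative and written additively.

\begin{definition}[Divisible and semidivisible monoids]
A monoid $X$ is divisible if every $y\in X$ can be written as $nx$, $x\in X$, for every $n\in\N$. It is semidivisible if this holds for one fixed prime $n=p$, and hence for all powers of $p$.
\end{definition}

\begin{definition}[Convex sets and functions]
A set $C\subseteq X$ is convex if~\eqref{average} and $x_1,\dots,x_n\in C$ imply $x\in C$. A function $f:X\to[-\infty,\infty]$ is convex if
\[
nf(x)\le f(x_1)+\dots+f(x_n)
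\]
whenever~\eqref{average} holds and all $f(x_i)<\infty$. It is concave if $-f$ is convex, and generalised affine if it is convex and concave.
\end{definition}

These are the notions of~\cite{BG18}. Integer weights are obtained by repeating points, and the restriction $f(x_i)<\infty$ expresses the convention $\infty-\infty=\infty$ adopted there for convex functions.

\begin{definition}[Domination]
For $f,g:X\to[-\infty,\infty]$, write $g\preceq f$ if
\begin{align}\label{domination}
\sum_{i=1}^n x_i=\sum_{i=1}^n y_i \quad\Longrightarrow\quad \sum_{i=1}^n g(y_i)\le\sum_{i=1}^n f(x_i)
\end{align}
for all $n\in\N$ and all $x_i,y_i\in X$ with $f(x_i)<\infty$ and $g(y_i)>-\infty$.
\end{definition}

\section{A counterexample}\label{sec example}

The four points below are those used in \cite[Example 4.1]{BG18} to rule out interpolation in $\Z^2$. They remain an obstruction after division by $2$ is allowed.

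\begin{example}[The dyadic plane]\label{ex dyadic}
The group $X=\Z[1/2]^2$ is semidivisible, with $p=2$. The lines
\[
L_1=\big\{(u,v)\in X~\big|~2u+v=2\big\},\qquad L_2=\big\{(u,v)\in X~\big|~u+2v=2\big\}
\]
are convex, and they are disjoint since $(2/3,2/3)\notin X$. Let $f=0$ on $L_1$ and $f=\infty$ elsewhere. Let $g=1$ on $L_2$ and $g=-\infty$ elsewhere. Then $f$ and $-g$ are convex and $g\le f$.

Suppose that $a$ is generalised affine and $g\le a\le f$. Then $a\le0$ at $(1,0)$ and $(0,2)$, while $a\ge1$ at $(0,1)$ and $(2,0)$. If $a(0,0)\le0$, convexity gives
\[
2\le 2a(0,1)\le a(0,0)+a(0,2)\le0.
\]
If $a(0,0)>0$, concavity gives
\[
0\ge 2a(1,0)\ge a(0,0)+a(2,0)\ge1.
\]
Hence no such $a$ exists. Only midpoints were used, and no sum involved both $\infty$ and $-\infty$. \qede
\end{example}

\begin{remark}[The gap in the original proof]
The proof of \cite[Theorem 4.2]{BG18} obtains a point $z$ by dividing by $m_0'm+m_0(m'-m_0')$, and invokes \cite[Proposition 2.6]{BG18} to assume that this integer is a power of $p$. That proposition lengthens a sum by adding copies of its average, so it requires the average to exist already. In Example~\ref{ex dyadic}, the three-term sums
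\[
(1,0)+(1,0)+(0,2)=(0,1)+(0,1)+(2,0)
\]
have no average in $X$, and they violate~\eqref{domination}. \qede
\end{remark}

\section{Interpolation by generalised affine functions}\label{sec interpolation}

\subsection{The interpolation theorem}

\begin{thm}[Interpolation in monoids]\label{thm main}
Assume that $X$ is a monoid and $f,g:X\to[-\infty,\infty]$.
\begin{enumerate}
\item[(i)] If $g\preceq f$, then there is a generalised affine $a:X\to[-\infty,\infty]$ with $g\le a\le f$.
\item[(ii)] Let $f$ and $-g$ be convex with $g\le f$. If $X$ is divisible, or if $X$ is semidivisible and $f(w),g(w)\in\R$ for some $w\in X$, then $g\preceq f$, and so such an $a$ exists.
\end{enumerate}
\end{thm}

\begin{proof}
(i) In the monoid $X\times\R\times\Z_+$, let $A_0$ be the submonoid generated by the points $(x,t,1)$ with $t>f(x)$ and the points $(0,t,0)$ with $t\ge0$. Let $B$ be the set of nonempty sums of points $(y,s,1)$ with $s<g(y)$. A common element of $A_0$ and $B$, with last coordinate $n$, would give
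\[
\sum_{i=1}^n x_i=\sum_{i=1}^n y_i,\qquad \sum_{i=1}^n f(x_i)<\sum_{i=1}^n t_i\le\sum_{i=1}^n s_i<\sum_{i=1}^n g(y_i),
\]
contrary to $g\preceq f$. By Zorn's lemma, there is a submonoid $A\supseteq A_0$ which is maximal among those disjoint from $B$.

\emph{The complement of $A$ is closed under addition.} Let $u,v\notin A$. By maximality, $ku+c\in B$ and $lv+d\in B$ for some $c,d\in A$ and $k,l\in\Z_+$. Since $A$ misses $B$, we have $k,l\ge1$. Then
\[
kl(u+v)+lc+kd=l(ku+c)+k(lv+d)\in B,
\]
and so $u+v\notin A$.

Define $a(x)=\inf\{t\in\R~|~(x,t,1)\in A\}$, with $\inf\emptyset=\infty$. Since $(0,t,0)\in A$ for $t\ge0$, the point $(x,t,1)$ lies in $A$ when $t>a(x)$, and it lies outside $A$ when $t<a(x)$. Thus $A\supseteq A_0$ gives $a\le f$, and $A\cap B=\emptyset$ gives $g\le a$.

Now let $nx=x_1+\dots+x_n$. For real $t_1,\dots,t_n$ with mean $t$ we have
\[
n\,(x,t,1)=(x_1,t_1,1)+\dots+(x_n,t_n,1).
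\]
Recall that both $A$ and its complement are closed under addition. If all $t_i>a(x_i)$, the right side lies in $A$, hence so does $(x,t,1)$, and $a(x)\le t$. If all $t_i<a(x_i)$, the right side lies outside $A$, hence so does $(x,t,1)$, and $a(x)\ge t$. Letting $t_i\to a(x_i)$ shows that $a$ is convex and concave.

(ii) Let $x_i,y_i$ be as in~\eqref{domination}, with common sum $\sigma$. If $X$ is divisible, write $\sigma=nz$. Then
\[
\sum_{i=1}^n g(y_i)\le ng(z)\le nf(z)\le\sum_{i=1}^n f(x_i).
\]
In the semidivisible case we lengthen the sums as in \cite[Proposition 2.6]{BG18}, but using $w$. For $p^l\ge n$, write $p^l=kn+j$ with $0\le j<n$, and choose $z$ with $p^lz=k\sigma+jw$. Then
\[
k\sum_{i=1}^n g(y_i)+jg(w)\le p^lg(z)\le p^lf(z)\le k\sum_{i=1}^n f(x_i)+jf(w).
\]
Divide by $k$ and let $l\to\infty$. Since $k\to\infty$ and $j<n$, we obtain~\eqref{domination}.
\end{proof}

\subsection{Sharpness}

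The next result plays no part in the proof above. It shows that Theorem~\ref{thm main}(i) omits no true instance of \cite[Theorem 4.2]{BG18}, even when $f$ and $g$ are nowhere simultaneously finite.

\begin{prop}[Necessity of domination]\label{prop necessary}
Assume that $X$ is a semidivisible monoid and $g\le a\le f$, where $a$ is generalised affine. Then $g\preceq f$.
\end{prop}

\begin{proof}
It is enough to show that $a\preceq a$. If $a$ is finite somewhere, this is Theorem~\ref{thm main}(ii). Otherwise the convex sets $C=\{a=-\infty\}$ and $D=\{a=\infty\}$ partition $X$, and we must exclude a relation $\sum_{i=1}^nx_i=\sum_{i=1}^ny_i$ with all $x_i\in C$ and all $y_i\in D$.

Given such a relation, let $N\ge2n$ be a power of $p$. Write $N^2=kn+j$ with $0\le j<n$, so that $k\ge N\ge2j$. Choose $u,v\in X$ with
\[
Nu=(N-j)x_1+jy_1,\qquad Nv=jx_1+(N-j)y_1.
\]
Then $N(N-j)u=N(N-2j)x_1+Njv$, so $v\in C$ implies $u\in C$. Hence $u\in C$ or $v\in D$. Exchanging $(C,x_i,u)$ with $(D,y_i,v)$ if necessary, we may assume that $u\in C$. Now
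\[
Nu+(k-N+j)x_1+k\sum_{i=2}^nx_i=jy_1+k\sum_{i=1}^ny_i.
\]
The left side is a sum of $N^2$ points of $C$, and the right side is a sum of $N^2$ points of $D$. Writing their common value as $N^2z$ gives $z\in C\cap D$, a contradiction.
\end{proof}

\subsection{Consequences}

Of the three corollaries in \cite[Section 4]{BG18}, the first holds unchanged.

\begin{cor}[Finite interpolation]
Assume that $X$ is a semidivisible group, $f$ and $-g$ are convex, and $g\le f$. If one of $f,g$ is real-valued and the other is finite at some point $w$, then a real-valued affine function lies between them.
\end{cor}

\begin{proof}
Replacing $(f,g)$ by $(-g,-f)$ if necessary, let $f$ be real-valued. Theorem~\ref{thm main} gives $a$ with $a<\infty$ everywhere and $a(w)\in\R$. Then $2a(w)\le a(x)+a(2w-x)$ shows that $a(x)>-\infty$ for all $x$.
\end{proof}

The second, Stone's lemma, fails for the lines of Example~\ref{ex dyadic}. Its correct form is the following, in which sufficiency is due to Jarczyk and P\'ales \cite[Theorem 17]{JP15}.

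\begin{cor}[Complementary convex sets]
Assume that $X$ is a semidivisible monoid and $E,F\subseteq X$. There is a partition of $X$ into convex sets $C\supseteq E$ and $D\supseteq F$ if and only if, for every $n\in\N$, no sum of $n$ points of $E$ equals a sum of $n$ points of $F$.
\end{cor}

\begin{proof}
Let $f=-\infty$ on $E$ and $f=\infty$ elsewhere, and let $g=\infty$ on $F$ and $g=-\infty$ elsewhere. The condition on sums says that $g\preceq f$. If it holds, take $a$ from Theorem~\ref{thm main}(i), and put $C=\{a\le0\}$ and $D=\{a>0\}$. Conversely, given $C$ and $D$, apply Proposition~\ref{prop necessary} with $a=-\infty$ on $C$ and $a=\infty$ on $D$.
\end{proof}

The third, on suprema of minorants, needs no divisibility, and the supremum is attained.

\begin{cor}[Exact minorants]
Assume that $X$ is a monoid, $f:X\to[-\infty,\infty]$ is convex and $x_0\in X$. Then there is a generalised affine $a\le f$ with $a(x_0)=f(x_0)$.
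\end{cor}

\begin{proof}
Let $g(x_0)=f(x_0)$ and $g=-\infty$ elsewhere. In~\eqref{domination} every $y_i$ must equal $x_0$, so $g\preceq f$ by the convexity of $f$. Apply Theorem~\ref{thm main}(i).
\end{proof}

\section{Conclusion}

On a semidivisible monoid, a generalised affine function lies between $g$ and $f$ exactly when $g\preceq f$. Its construction uses neither divisibility nor the convexity of $f$ and $-g$. Those hypotheses serve to pass from $g\le f$ to $g\preceq f$, and for that step semidivisibility alone is not enough. The results on convex operators in Part~II of~\cite{BG18} are not derived from the interpolation theorem, and we have not considered them here.

\end{document}
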